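# On a Closed-Form Procedure for High Dimensional Classification of Several General Populations, and the Sharp Constant in Distribution-Free Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classification into $K$ populations in dimension $p$ from $n$ i.i.d. labelled observations, assuming only finite second moments. Let $\rho$ be the mean squared error of the best affine predictor of the class indicator vector. We give a randomized rule, in closed form and without tuning parameters, whose misclassification probability is at most $\rho+(1-1/K)(p+1)/(n+1)$ for all $K$, $p$ and $n$. For fixed $K$, equal priors and $p/n\to y>0$, the minimax misclassification probability over populations with $\rho\le r$ converges to $\min\{1-1/K,\ r+(1-1/K)y\}$. The corresponding formula holds for unequal priors when $y$ is at most $K$ times the smallest prior. The rule is built on a new regression predictor. For an arbitrary i.i.d. design in $\mathbb R^d$ and a response with conditional second moment at most $B^2$, its expected excess risk over linear functions is at most $B^2d/(n+1)$. This removes the factor 2 from the bound of Forster and Warmuth and is asymptotically sharp, uniformly over $d\le n$.

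## 1 Introduction

Much is known about particular discriminant rules when the dimension $p$ is comparable to the sample size $n$. Saranadasa (1993) proposed adding the new observation to each training sample in turn, and choosing the population that gives the within-group scatter matrix the smaller determinant (D-criterion) or trace (T-criterion). Li and Yao (2015) obtained the asymptotic errors of both rules for two non-normal populations. In particular, the limit for the D-criterion depends on the populations only through their Mahalanobis distance $\Delta$. Dobriban and Wager (2018) and Wang and Jiang (2018) derived limits for regularized discriminant analysis.

These results require each observation to be a linear transform of independent coordinates, and each evaluates a given family of rules. They leave a broader question open. If nothing is assumed beyond second moments, how much accuracy does a given separation guarantee, and can a simple rule deliver it?

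For known populations the answer is classical. The Bayes error is at most the mean squared error $\rho$ of the best affine predictor of the class indicators; see Devijver (1974) and Devroye et al. (1996, Chapter 3). For unknown populations, the main distribution-free tool is the leave-one-out argument, as in Haussler et al. (1994). Mathiasen et al. (2026) use it to obtain optimal rates for binary agnostic learning. However, a bound that is optimal up to a constant factor does not determine the limiting error when $p/n$ tends to a positive number.

The closest earlier work concerns regression on $d$ covariates with a response bounded by $B$. If the second moment matrix of the covariates is known, the projection estimator of Tsybakov (2003) has excess risk at most $B^2d/n$. If it is unknown, procedures that return a linear function can fail (Shamir 2015). Forster and Warmuth (2002) modified the forecaster of Vovk (2001) and Azoury and Warmuth (2001) to obtain $2B^2d/n$. Mourtada et al. (2021) review these results and observe that a bounded conditional second moment suffices. We know of no smaller general constant in the literature.

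This paper shows that the constant 1 is attainable without any knowledge of the design. This yields a closed-form classification rule for any number $K$ of populations, together with a matching lower bound. For fixed $K$, equal priors and $p/n\to y>0$, the largest probability of correct classification that can be guaranteed over all populations with Pillai trace at least $V_0$ converges to

$$
\frac{1+\{V_0-(K-1)y\}_+}{K}. \tag{1}
$$

For $K\ge4$, our bound has no leave-one-out counterpart that is valid for every data set. The proof instead uses a positivity property of the hat matrix of independent observations.

Section 2 introduces the predictor and gives its risk. Section 3 derives the classification rule, determines the minimax error and compares it with that of the D-criterion. Section 4 concludes, and the appendix contains the proofs.

## 2 The H-predictor

### 2.1 Data generation model

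Let $Z_i=(x_i,Y_i)\in\mathbb R^d\times\mathbb R^q$, $i=1,\dots,N$, be i.i.d., where $N=n+1\ge2$. We observe $Z_1,\dots,Z_n$ and $x_N$, and wish to predict $Y_N$.

Let $X$ be the $N\times d$ matrix with rows $x_i'$, including the new point. Let $H$ be the orthogonal projection onto its column space, and write $h_i=H_{ii}$. No rank condition is imposed. Put

$$
g(h)=\frac{3-2h}{4},\qquad \phi(h)=h-h^2g(h),\qquad
C_{ij}=\sum_{k=1}^3\frac{\phi^{(k)}(h_i)\,\phi^{(k)}(h_j)}{(k!)^2}\,H_{ij}^{2k+1}.
$$

Here $H_{ij}^{2k+1}$ is a power of the entry $H_{ij}$. Define

$$
\hat Y_i=\sum_{j\ne i}\Big[\big\{1-h_i^2g(h_i)+g(h_i)\phi(h_i)\phi(h_j)\big\}H_{ij}+\frac{h_i}{h_i+h_j}C_{ij}\Big]Y_j, \tag{2}
$$

with $0/0=0$. We call $\hat Y_N$ the *H-predictor*. It uses only the diagonal and the last row of the hat matrix, so one QR decomposition suffices to compute it. Its leading part, $\sum_{j\ne i}H_{ij}Y_j$, is the unregularized Vovk–Azoury–Warmuth forecast.

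### 2.2 Minimax excess risk

**Theorem 1.** *Suppose that $E(|Y_1|^2\mid x_1)\le B^2$ almost surely. Then, for every distribution of the covariates and all $n,d,q\ge1$,*

$$
E|Y_N-\hat Y_N|^2\le\inf_{\Theta\in\mathbb R^{q\times d}}E|Y_1-\Theta x_1|^2+\frac{B^2d}{n+1}. \tag{3}
$$

*Moreover, let $\mathcal E(n,d)$ be the minimax expected excess risk over linear functions, where all predictors are allowed and the supremum is over all distributions with $q=1$ and $|Y_1|\le1$. Then*

$$
(1-3n^{-1/5})\min\Big\{1,\frac dn\Big\}\le\mathcal E(n,d)\le\min\Big\{1,\frac d{n+1}\Big\}. \tag{4}
$$

Appendix A.1 gives the proof. Its starting point is that, given the other observations, $H_{12}$ is a positive semidefinite kernel in $(x_1,x_2)$. For $\epsilon_i=Y_i-\Theta x_i$ and any $\Theta$, this implies that the expected residual sum of squares is at most

$$
E\sum_i(1-h_i)|\epsilon_i|^2.
$$

Thus the textbook identity for a correctly specified linear model survives as an inequality when there is no model at all. The proof of (3) needs a version in which the residuals may also depend on the leverages. The terms $C_{ij}$ in (2) account for that dependence.

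## 3 The H-criterion

### 3.1 Data generation model

Let $\Pi_1,\dots,\Pi_K$, $K\ge2$, be distributions on $\mathbb R^p$ with finite second moments and priors $\pi_1\ge\dots\ge\pi_K>0$. Their shapes and covariance matrices may differ. A labelled observation $(x,U)$ has $P(U=k)=\pi_k$, and $x\sim\Pi_k$ given $U=k$. We consider two kinds of training data:

(a) *Mixture sampling:* $n$ independent copies of $(x,U)$.

(b) *Separate sampling:* independent samples of fixed sizes $n_k$ from $\Pi_k$, with $n=\sum_kn_k$ and $n_k/n\to\pi_k$.

The misclassification probability of a rule is its probability of error on an independent copy of $(x,U)$, averaged over the training data and any randomization.

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. Let $\mu_k$ be the mean of $\Pi_k$, let $\bar\mu=Ex$, and let $\Sigma_T^+$ be the Moore–Penrose inverse of $\operatorname{Cov}(x)$. We measure the overlap of the populations by

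$$
\rho=\min_{f\ \mathrm{affine}}E|e_U-f(x)|^2
=1-\sum_k\pi_k^2\big\{1+(\mu_k-\bar\mu)'\Sigma_T^+(\mu_k-\bar\mu)\big\}.
$$

For equal priors, $\rho=(K-1-V)/K$, where

$$
V=\frac1K\sum_k(\mu_k-\bar\mu)'\Sigma_T^+(\mu_k-\bar\mu)\in[0,K-1]
$$

is the population Pillai trace, the sum of the squared canonical correlations. For $K=2$, $\rho=2\pi_1\pi_2/(1+\pi_1\pi_2\Delta^2)$, where $\Delta$ is computed from the pooled covariance matrix, when that matrix is nonsingular.

The *H-criterion* is defined as follows.

1. Apply (2) with covariates $(1,x_i')'$ and responses $Y_i=e_{U_i}-\mathbf 1/K$. Put $\hat P=\hat Y_N+\mathbf 1/K$.
2. Assign the new observation to $\Pi_k$ with probability $a_k=(1-|e_k-\hat P|^2)_+$.
3. With the remaining probability, choose a class that maximizes $\hat P_k$.

Lemma 4 below shows that $\sum_ka_k\le1$. The rule uses neither $\rho$ nor the priors.

### 3.2 Minimax misclassification probability

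For $r\ge0$, let $R_{n,p}(r)$ be the infimum, over all randomized rules, of the largest misclassification probability over populations with $\rho\le r$.

**Theorem 2.** *Under mixture sampling, for all $n,p,K$ and all populations with finite second moments, the misclassification probability of the H-criterion is at most*

$$
\rho+\Big(1-\frac1K\Big)\frac{p+1}{n+1}. \tag{5}
$$

*If in addition $K\le p\le K\pi_Kn$, then*

$$
0\le\min\Big\{1-\pi_1,\ r+\Big(1-\frac1K\Big)\frac{p+1}{n+1}\Big\}-R_{n,p}(r)\le\frac{K+2p^{2/3}}{n}. \tag{6}
$$

**Corollary 1.** *Under either sampling scheme, assume that:*

1. *$K$, the priors and $r$ are fixed, and $p/n\to y\in(0,\infty)$;*
2. *either $y\le K\pi_K$ or $\pi_2=\dots=\pi_K$.*

*Then*

$$
\lim R_{n,p}(r)=\min\Big\{1-\pi_1,\ r+\Big(1-\frac1K\Big)y\Big\}. \tag{7}
$$

Both results are proved in Appendix A.2. We make three comments.

First, the H-criterion is asymptotically minimax whenever the limit (7) is below $1-\pi_1$. Under separate sampling it is applied to a random subsample of size $n-o(n)$. When the limit equals $1-\pi_1$, always choosing $\Pi_1$ is asymptotically minimax.

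Second, condition 2 always holds for equal priors, and (7) then gives (1). A limiting accuracy better than guessing can therefore be guaranteed exactly when the guaranteed mean squared canonical correlation, $V_0/(K-1)$, exceeds $y$.

Third, the right side of (6) is $o(p/n)$ whenever $K=o(p)$. In the range of (6), the cost of learning is thus determined to first order even when the number of classes grows or $p/n\to0$.

### 3.3 The role of independence

A leave-one-out proof of (5) would bound the fraction of leave-one-out errors on every data set of size $N$ by $\hat\rho+(1-1/K)(p+1)/N$, where $\hat\rho$ is the empirical version of $\rho$. For $K\ge4$, no rule has this property.

To see this, take as observations the $N=2p$ signed coordinate vectors of $\mathbb R^p$. Independently for each opposite pair, choose an ordered pair $(k,l)$ of distinct labels uniformly. An affine function can take the values $\mathbf 1/K\pm(e_k-e_l)/2$ on every such pair, so $\hat\rho\le1/2-1/K$. The proposed bound is therefore at most $1-3/(2K)+o(1)$ as $p\to\infty$.

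Given all the other labels, however, each label is uniform on $K-1$ classes. Every rule therefore has leave-one-out error at least $1-1/(K-1)$ for some labelling. This exceeds $1-3/(2K)$ when $K\ge4$.

### 3.4 Comparison with the D-criterion

**Proposition 1.** *Let $K=2$, with equal priors and separate samples of equal sizes. Suppose that $r>0$, $p/n\to y>0$ and $2r+y<1$. Then the largest misclassification probability of the D-criterion, over populations with a common covariance matrix and $\rho\le r$, has lower limit at least $2r+y/2$.*

The proof is in Appendix A.3. The minimax limit here is $r+y/2$, so the D-criterion is not minimax anywhere in this range.

For example, take $\Delta^2=10$ and $y=1/4$, for which Li and Yao (2015) report an error of 9.6% with normal populations. Over all populations with at least this separation, the H-criterion guarantees a limiting error of at most $1/7+1/8\approx26.8\%$. The worst case for the D-criterion is at least $2/7+1/8\approx41.1\%$.

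## 4 Conclusion

Without any model for the populations, the cost of learning to classify among $K$ of them is at most $(1-1/K)(p+1)/(n+1)$ beyond the classical bound $\rho$. Under the conditions of Corollary 1 this is asymptotically exact, and it is achieved at the computational cost of a least squares fit. The same argument determines the minimax excess risk of distribution-free linear regression with bounded responses to first order, uniformly in the dimension.

The guarantees concern expected errors, and the optimality is in the worst-case sense. We do not claim that the H-criterion improves on the D-criterion for normal data. The least favourable populations below have atoms and ill-conditioned covariance matrices, which need not be equal. The exact limit remains open for priors and ratios $y$ outside condition 2 of Corollary 1.

## Appendix: Technical proofs

### A.1 Proof of Theorem 1

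Write $w_i=1-h_i$. The first lemma is the positivity property.

**Lemma 1.** *Let $F_i(h)=\sum_{m=0}^{m_0}A_m(Z_i)(1-h)^m$, where the $A_m$ are integrable functions with values in $\mathbb R^q$. Then*

$$
E\sum_{k=0}^{m_0}\frac{H_{12}^{2k+1}}{(k!)^2}\big\langle F_1^{(k)}(h_1),F_2^{(k)}(h_2)\big\rangle\ge0. \tag{8}
$$

*Proof.* It suffices to prove (8) with $H$ replaced by $X(X'X+\lambda I)^{-1}X'$, $\lambda>0$. These matrices have entries bounded by 1 and converge to $H$ as $\lambda\downarrow0$, so dominated convergence applies.

Condition on $Z_3,\dots,Z_N$. For $i=1,2$ put

$$
M=\lambda I+\sum_{j\ge3}x_jx_j',\qquad \omega_i=\frac1{1+x_i'M^{-1}x_i},\qquad u_i=\sqrt{\omega_i}\,M^{-1/2}x_i,
$$

and let $c=u_1'u_2\in(-1,1)$. By the Woodbury identity, the leading $2\times2$ block of $I-H$ is the inverse of $I_2+(x_i'M^{-1}x_j)_{i,j\le2}$. Hence

$$
w_i=\frac{\omega_i}{1-c^2},\qquad H_{12}=c\sqrt{w_1w_2}.
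$$

Since $F_i^{(k)}(h_i)/k!=(-1)^k\sum_m\binom mkA_m(Z_i)w_i^{m-k}$, the sum in (8) equals

$$
\sum_{l,m}\langle A_l(Z_1),A_m(Z_2)\rangle\,c\,w_1^{l+1/2}w_2^{m+1/2}\sum_k\binom lk\binom mkc^{2k}. \tag{9}
$$

Euler's transformation of the hypergeometric series gives, for $|z|<1$,

$$
\sum_k\binom lk\binom mkz^k=(1-z)^{l+m+1}\sum_{k\ge0}\binom{k+l}k\binom{k+m}kz^k.
$$

With $z=c^2$, the powers of $1-c^2$ cancel and (9) becomes

$$
\sum_{k\ge0}(u_1'u_2)^{2k+1}\langle G_k(Z_1),G_k(Z_2)\rangle,\qquad
G_k(Z_i)=\sum_m\binom{k+m}k\omega_i^{m+1/2}A_m(Z_i).
$$

As $Z_1$ and $Z_2$ are i.i.d., the conditional expectation of the $k$th term is

$$
\big\|E\big[u_1^{\otimes(2k+1)}\otimes G_k(Z_1)\mid Z_3,\dots,Z_N\big]\big\|^2\ge0.
$$

Finally, the series of absolute values is bounded by (9) with $c$ replaced by $|c|$ and inner products replaced by products of norms. This bound is integrable because $w_i\le1$, which justifies taking expectations term by term. ∎

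**Lemma 2.** *For $h\in[0,1]$, write $w=1-h$, $g=g(h)$, $\chi=1-hg$, and*

$$
\sigma=(1-h/2)\chi^2-hg^2,\qquad \beta=2g-h^2g^2-2g^2\chi^2.
$$

*Then $\sigma\le1$, $\beta>0$ and $4\beta\sigma\ge w$. In addition, $|C_{ij}|\le|H_{ij}|^3$ for $i\ne j$.*

*Proof.* We have $\sigma\le1$ because $0\le\chi\le1$. Put $v=hw\in[0,1/4]$. Substitute $4g=h+3w$ and $4\chi=3h^2+5hw+4w^2$, and homogenize with $h+w=1$. This gives

$$
\begin{aligned}
32\sigma-w(24-32v)&=7h^5+8h^4w+h^3w^2+10h^2w^3+14hw^4+8w^5,\\
128\beta-(47+82v)&=81h^4w^2+332h^3w^3+438h^2w^4+204hw^5+w^6.
\end{aligned}
$$

Both right sides are nonnegative. The concave function $(24-32v)(47+82v)$ equals 1128 at $v=0$ and 1080 at $v=1/4$. Thus $\beta>0$ and $4096\beta\sigma\ge1080w\ge1024w$.

For the last assertion, note that $C_{ij}=H_{ij}^3\langle b(h_i),b(h_j)\rangle$, where

$$
b(h)=\Big(1-\tfrac32h(1-h),\ \tfrac34(2h-1)H_{ij},\ \tfrac12H_{ij}^2\Big).
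$$

Since $H$ is a projection,

$$
\sum_{j\ne i}H_{ij}^2=h_iw_i. \tag{10}
$$

In particular $H_{ij}^2\le v$ for $v=h_iw_i$, and so

$$
|b(h_i)|^2\le\big(1-\tfrac32v\big)^2+\tfrac9{16}(1-4v)v+\tfrac14v^2=1-\tfrac{39}{16}v+\tfrac14v^2\le1.
$$

The same bound holds for $b(h_j)$. ∎

**Proof of (3).** A subscript $i$ on $g,\phi,\chi,\sigma$ or $\beta$ denotes evaluation at $h_i$. Note that $\phi_i=h_i\chi_i$. Fix $\Theta$ with finite risk and put

$$
\epsilon_i=Y_i-\Theta x_i,\qquad \psi_i=\phi_iY_i,
$$

$$
t_i=\sum_{j\ne i}H_{ij}Y_j,\qquad \tau_i=\sum_{j\ne i}H_{ij}\psi_j,\qquad \kappa_i=\sum_{j\ne i}\frac{h_i}{h_i+h_j}C_{ij}Y_j.
$$

Then $\hat Y_i=(w_i+\phi_i)t_i+g_i\phi_i\tau_i+\kappa_i$. Let $Q=I-H$, and regard $Y,\epsilon,\psi$ as $N\times q$ matrices with the Frobenius inner product.

*Step 1.* Apply Lemma 1 with $F_i(h)=\epsilon_i+\phi(h)Y_i$, and sum over ordered pairs $i\ne j$. The terms with $k=0$ sum to

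$$
\sum_iw_i|\epsilon_i+\psi_i|^2-\|Q(\epsilon+\psi)\|^2.
$$

By the symmetry of $C_{ij}$, the other terms sum to

$$
\sum_{i\ne j}C_{ij}\langle Y_i,Y_j\rangle=2\sum_i\langle Y_i,\kappa_i\rangle.
$$

Next, $Q\epsilon=QY$. The inequality $|\epsilon_i+\psi_i|^2\le|\epsilon_i|^2/w_i+|\psi_i|^2/h_i$ gives

$$
w_i|\epsilon_i+\psi_i|^2\le|\epsilon_i|^2+h_iw_i\chi_i^2|Y_i|^2,
$$

which also holds when $h_i\in\{0,1\}$. Therefore

$$
E\|\epsilon\|^2\ge E\Big[\|Q(Y+\psi)\|^2-\sum_ih_iw_i\chi_i^2|Y_i|^2-2\sum_i\langle Y_i,\kappa_i\rangle\Big]. \tag{11}
$$

*Step 2.* Because $Q$ is a projection,

$$
\|Q(Y+\psi)\|^2=\|QY\|^2+2\langle\psi,QY\rangle+\tfrac12\langle\psi,Q\psi\rangle+\tfrac12\|Q\psi\|^2.
$$

Substitute $(QY)_i=w_iY_i-t_i$ and $(Q\psi)_i=w_i\phi_iY_i-\tau_i$ in this expression. In (11), the coefficient of $-2\langle Y_i,t_i\rangle$ is then $w_i+\phi_i$. The coefficient of $-2\langle Y_i,\tau_i\rangle$ is $(\frac14+\frac12w_i)\phi_i=g_i\phi_i$. The coefficient of $|Y_i|^2$ is

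$$
w_i^2+2w_i\phi_i+\tfrac12w_i(1+w_i)\phi_i^2-h_iw_i\chi_i^2=w_i+s_i,\qquad s_i=h_i^2w_i\sigma_i.
$$

Consequently

$$
E\|\epsilon\|^2\ge E\sum_i\Big[(w_i+s_i)|Y_i|^2-2\langle Y_i,\hat Y_i\rangle+|t_i|^2+\tfrac12|\tau_i|^2\Big]. \tag{12}
$$

*Step 3.* By the definition of $\beta$, we have $(w_i+\phi_i)^2+2g_i^2\phi_i^2+h_i^2\beta_i=1$. The Cauchy–Schwarz inequality gives

$$
|\hat Y_i|^2\le|t_i|^2+\tfrac12|\tau_i|^2+\frac{|\kappa_i|^2}{h_i^2\beta_i}.
$$

If $h_i=0$, then $\kappa_i=0$ and the last term is read as zero. Combining this with (12),

$$
E\|Y-\hat Y\|^2\le E\|\epsilon\|^2+E\sum_i\Big[(h_i-s_i)|Y_i|^2+\frac{|\kappa_i|^2}{h_i^2\beta_i}\Big]. \tag{13}
$$

*Step 4.* Since $H$ is positive semidefinite, $|H_{ij}|\le(h_i+h_j)/2$. Lemma 2 and (10) give

$$
\sum_{j\ne i}\frac{h_i}{h_i+h_j}|C_{ij}|\le\frac{h_i}2\sum_{j\ne i}H_{ij}^2=\frac{h_i^2w_i}2.
$$

By independence, $E(|Y_j|^2\mid X)\le B^2$ for every $j$. Minkowski's inequality and Lemma 2 now yield

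$$
\frac{E(|\kappa_i|^2\mid X)}{h_i^2\beta_i}\le\frac{B^2h_i^2w_i^2}{4\beta_i}\le B^2s_i.
$$

Also $s_i\le h_i$, because $\sigma_i\le1$. The last term of (13) is therefore at most $B^2E\operatorname{tr}H\le B^2d$. Formula (2) is equivariant under permutations of the observations, so division by $N$ proves (3). ∎

The lower bounds use a rare region in which the responses cannot be learned, a device familiar from Ehrenfeucht et al. (1989). The next lemma provides such a region even when the response is an exactly linear function of the covariates.

**Lemma 3.** *Let $\xi_1,\dots,\xi_T,\xi$ be independent $N(0,I_m)$ vectors, with $T<m$. Let $\Gamma$ be an independent matrix with $m$ columns and i.i.d. $N(0,L^2)$ entries. For a fixed vector $a$, let $P_a$ be the law of*

$$
\big((\xi_i,\Gamma\xi_i)_{i\le T},\ \xi,\ a+\Gamma\xi\big).
$$

*Then, for any fixed $a$ and $\tilde a$, the total variation distance between $P_a$ and $P_{\tilde a}$ tends to zero as $L\to\infty$.*

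*Proof.* The distance $D$ from $\xi$ to the span of the $\xi_i$ is almost surely positive. Given $\xi$ and the pairs $(\xi_i,\Gamma\xi_i)$, the vector $\Gamma\xi$ is normal with covariance $L^2D^2I$. The total variation distance is thus at most $E\min\{1,|a-\tilde a|/(LD)\}$, which tends to zero. ∎

We also record a consequence of Chebyshev's inequality. If $T\sim\operatorname{Bin}(n,\eta)$ and $n\eta=m-m^{2/3}$, then $P(T\ge m)\le m^{-1/3}$, so that

$$
\eta P(T\ge m)\le m^{2/3}/n. \tag{14}
$$

**Proof of (4).** The upper bound follows from (3) and from the predictor that is identically zero. For the lower bound, put $d_0=\min(d,n)$. Unused coordinates will be set to zero.

First let $d\ge2$, $m=\min(d-1,n)$ and $\eta=(m-m^{2/3})/n$. With probability $1-\eta$, set $(x,Y)=(0,0)$. Otherwise let $Y$ be a random sign and $x=(\xi,Y+\Gamma\xi)$, where $\xi\sim N(0,I_m)$ is independent of $Y$ and $\Gamma$ is a fixed row vector. The best linear risk is zero.

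Give $\Gamma$ the prior of Lemma 3, and let $T$ count the training observations of the second kind. Predictions may be assumed to lie in $[-1,1]$. If the new observation is of the second kind and $T<m$, its two possible signs become indistinguishable as $L\to\infty$, so its conditional risk has lower limit at least 1. By (14),

$$
\mathcal E(n,d)\ge\eta P(T<m)\ge\frac{m-2m^{2/3}}n\ge\frac{d_0}n\big(1-3d_0^{-1/3}\big). \tag{15}
$$

The final bound is trivially true for $d=1$.

The second construction is the classical beta-prior one. Let $x$ be uniform on $d_0$ coordinate vectors and let $Y=\pm1$. Give the $d_0$ success probabilities independent $\operatorname{Beta}(a/2,a/2)$ priors. The regression function is linear. In a cell with $l$ observations, the Bayes risk for estimating it is $a/\{(a+1)(a+l)\}$. This is convex in $l$, and $El=n/d_0$. Taking $a=\sqrt{n/d_0}$ gives

$$
\mathcal E(n,d)\ge\frac1{(1+a)^2}\ge\frac{d_0}n\big(1-2\sqrt{d_0/n}\big). \tag{16}
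$$

Use (16) when $d_0\le n^{3/5}$ and (15) otherwise. Theorem 1 follows. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *For every $z\in\mathbb R^K$, $\sum_k(1-|e_k-z|^2)_+\le1$.*

*Proof.* Let $S$ be the set of indices with a positive summand. The sum equals

$$
2\sum_{k\in S}z_k-|S|\,|z|^2\le2\sqrt{|S|}\,|z|-|S|\,|z|^2\le1.\qquad∎
$$

**Upper bound.** Given the training data and the new pair $(x,U)$, the H-criterion errs with probability at most

$$
1-a_U\le|e_U-\hat P|^2=|Y_N-\hat Y_N|^2.
$$

The responses satisfy $|Y_i|^2=1-1/K$. Thus (3), with $d=p+1$, proves (5). Always choosing $\Pi_1$ has error $1-\pi_1$, and the first inequality in (6) follows.

**Lower bound.** The construction applies to both sampling schemes. Let $m=p-K+1$ and $0\le\eta\le K\pi_K$. Put $\tilde\pi_k=\pi_k-\eta/K$ for $k\le K$, and $\tilde\pi_{K+1}=0$. Let $\nu_j\in\mathbb R^K$ be the uniform probability vector on $\{1,\dots,j\}$, and let $\lambda_j=j(\tilde\pi_j-\tilde\pi_{j+1})\ge0$. Then

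$$
\sum_j\lambda_j\nu_j=(\tilde\pi_1,\dots,\tilde\pi_K)',\qquad
r_*:=\sum_j\lambda_j\Big(1-\frac1j\Big)=1-\pi_1-\Big(1-\frac1K\Big)\eta.
$$

Choose $\theta\in[0,1]$ with $\theta r_*=\min(r,r_*)$. Generate $(U,\zeta,\xi)$ from the following mixture, where $j=1,\dots,K$.

| Type | Probability | Law of $U$ | $\zeta$ | $\xi$ |
|---|---|---|---|---|
| hidden | $\eta$ | $\nu_K$ | $e_U$ | independent $N(0,I_m)$ |
| ambiguous $j$ | $\theta\lambda_j$ | $\nu_j$ | $\nu_j$ | $0$ |
| plain $j$ | $(1-\theta)\lambda_j$ | $\nu_j$ | $e_U$ | $0$ |

For a fixed $(K-1)\times m$ matrix $\Gamma$, set

$$
x=\big(\xi,\ (\zeta_1,\dots,\zeta_{K-1})'+\Gamma\xi\big)\in\mathbb R^p.
$$

The label $U$ has the required priors, and we take $\Pi_k$ to be the law of $x$ given $U=k$. The coordinates of $\zeta$ sum to one, so $\zeta$ is an affine function of $x$. Hence, for every $\Gamma$,

$$
\rho\le E|e_U-\zeta|^2=\theta r_*\le r.
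$$

Within the ambiguous type $j$, the observation is constant and the label is uniform on $j$ classes. The ambiguous types therefore contribute at least $\theta r_*$ to the error of any rule.

Now give $\Gamma$ the prior of Lemma 3, and let $T$ count the hidden training observations. Condition on the training labels and types. If $T<m$ and the new observation is hidden, the laws of the data under its $K$ possible labels merge in total variation as $L\to\infty$. The conditional error then has lower limit at least $1-1/K$. A worst-case error is at least its prior average, so

$$
\begin{aligned}
R_{n,p}(r)&\ge\min(r,r_*)+\Big(1-\frac1K\Big)\eta P(T<m)\\
&\ge\min\Big\{1-\pi_1,\ r+\Big(1-\frac1K\Big)\eta\Big\}-\eta P(T\ge m).
\end{aligned} \tag{17}
$$

Under the conditions of (6), we may take $\eta=(m-m^{2/3})/n$. Then

$$
\frac{p+1}{n+1}-\eta\le\frac{K+p^{2/3}}n.
$$

Together with (14) and (17), this proves Theorem 2. ∎

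**Proof of Corollary 1.** Fix $0<\eta<\min(y,K\pi_K)$. Under either sampling scheme, $T$ is a sum of independent Bernoulli variables with $ET/n\to\eta$. Thus $P(T\ge m)\to0$. Letting $\eta$ increase in (17) gives

$$
\liminf R_{n,p}(r)\ge\min\Big\{1-\pi_1,\ r+\Big(1-\frac1K\Big)\min(y,K\pi_K)\Big\}.
$$

This is the value in (7) if $y\le K\pi_K$. If $y>K\pi_K$ and $\pi_2=\dots=\pi_K$, then $(K-1)\pi_K=1-\pi_1$, and both expressions equal $1-\pi_1$.

Under mixture sampling, the upper bound follows from (5) and the constant rule. Under separate sampling, put

$$
n'=\Big\lfloor\min_k(n_k/\pi_k)-n^{2/3}\Big\rfloor,
$$

so that $n'/n\to1$. Draw $n'$ independent labels from the priors, and give each the next unused observation of its class. By Chebyshev's inequality, the probability of exhausting a sample tends to zero. It does not depend on the populations. Outside that event, the result agrees with a mixture sample of size $n'$, to which (5) applies. ∎

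### A.3 Proof of Proposition 1

Code the classes by $s=\pm1$. With equal sample sizes and a nonsingular within-group scatter matrix, the D-criterion is Fisher's rule. It therefore predicts the sign of the least squares fit of $s$ on $(1,x)$.

Fix $\varepsilon>0$ and put

$$
\eta_0=\frac{2r}{(1+\varepsilon)^2},\qquad \eta=\frac{p+n^{2/3}}n,\qquad \eta_1=1-\eta_0-y>0.
$$

Take $\varepsilon$ small enough that $\varepsilon\eta_0<\eta_1$. In each class, generate $x=(\xi,\zeta)\in\mathbb R^{p-1}\times\mathbb R$ as follows:

- with probability $\eta_0$, set $\xi=0$ and $\zeta=-\varepsilon s$;
- with probability $\eta$, draw $\xi\sim N(0,I_{p-1})$ and set $\zeta=s$;
- otherwise, set $\xi=0$ and $\zeta=s$.

The two populations are reflections of each other through the origin, so they have a common covariance matrix. Also $\rho\le\frac12E(s-\zeta)^2=r$.

Let $T$ count the training observations of the second type. Then $T-p=n^{2/3}+O_P(\sqrt n)$, and the scatter matrix is nonsingular with probability tending to one. Condition on the types. Let $G$ be the $T\times(p-1)$ Gaussian matrix of these observations, $P_G$ the projection onto its column space, and $s_G$ their label vector. By rotational invariance,

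$$
E\|(I-P_G)s_G\|^2=E\|(I-P_G)\mathbf 1\|^2=T-p+1,
$$

and this quantity is $o_P(n)$.

Write the fit as $b_0+b_1\zeta+\gamma'\xi$. Minimize the least squares criterion over $\gamma$ and divide by $n$. The result is a quadratic in $(b_0,b_1)$ whose coefficients converge in probability to those of

$$
\eta_1\{(1-b_1)^2+b_0^2\}+\eta_0\{(1+\varepsilon b_1)^2+b_0^2\}.
$$

Hence, in probability,

$$
\hat b_0\to0,\qquad \hat b_1\to b_*=\frac{\eta_1-\varepsilon\eta_0}{\eta_1+\varepsilon^2\eta_0}\in(0,1).
$$

A new observation of the first type is thus misclassified with probability tending to one.

Put $z=(1-\hat b_1)s_G-\hat b_0\mathbf 1$. Then $\|P_Gz\|^2/n\to(1-b_*)^2y>0$ in probability. In the polar decomposition $G=OW^{1/2}$, the Wishart matrix $W=G'G$ is independent of $O$. The vector $z$ depends on $G$ only through $P_G=OO'$. Since $\hat\gamma=W^{-1/2}O'z$, the standard inverse-Wishart identity shows that, given $O$,

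$$
\|P_Gz\|^2/\|\hat\gamma\|^2\sim\chi^2_{T-p+2}.
$$

It follows that $\|\hat\gamma\|\to\infty$ in probability. A new observation of the second type is therefore misclassified with probability tending to $1/2$.

The total error has lower limit at least $\eta_0+y/2$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
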